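# Arbitrarily slow incremental convergence of piecewise-affine systems with finite incremental gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast the trajectories of an incrementally stable piecewise-affine (PWA) system approach each other. Waitman, Massioni, Bako, Scorletti and Fromion showed that a finite incremental $\mathcal L_2$-gain, with uniform observability and reachability, yields incremental asymptotic stability. We show that no convergence rate can be added to this conclusion, even for continuous PWA systems that have a quadratic storage function and are quadratically reachable. For every function tending to zero, there is a uniformly observable system of this kind, with 33 states and real coefficients, whose worst-case convergence is slower than that function. The worst case is taken over $\mathcal L_2$ inputs, with no bound on their amplitude.

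The construction also applies to rational coefficients. It gives a system with the same properties that converges no faster than $1/\log t$ and has no continuous piecewise-polynomial incremental Lyapunov function. It also shows that uniform observability and incremental asymptotic stability are undecidable for quadratically reachable PWA systems with a given quadratic storage function.

## 1 Introduction

Incremental stability has an input-output form and a state space form. The incremental $\mathcal L_2$-gain [18] bounds the difference of two outputs by the difference of the inputs. Incremental asymptotic stability [2] requires two trajectories with the same input to merge. In synchronization and observer design, one also needs to know how long the merging takes.

For PWA systems, both properties can be certified by linear matrix inequalities (LMIs). Romanchuk and Smith [14] used quadratic storage functions, and Pavlov et al. [13] used quadratic Lyapunov functions. Waitman et al. proposed piecewise-quadratic functions [15] and, later, piecewise-polynomial storage functions [16]. The stability test of [15] includes a strict decrease term and gives exponential convergence. Its gain test has no such term.

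Building on [17, 9], Theorem 5.9 of [15] connects the two properties. A system with finite incremental gain that is uniformly observable and uniformly reachable is incrementally asymptotically stable. If the observability and reachability moduli are both quadratic, the convergence is exponential. The authors propose a closer study of the observability of PWA systems, in order to tighten the link between their tests.

There are reasons to expect a stronger theorem for PWA systems. Their nonlinearities have finitely many slopes and cannot vanish to high order. For conewise-linear systems, scaling turns incremental asymptotic stability into exponential stability. For a continuous PWA vector field on an invariant polytope, convergence of all solutions to a set of Lyapunov stable equilibria is automatically exponential [19, Lemma L.4]. One might therefore hope for at least a polynomial rate, with an exponent depending on the system.

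This paper shows that there is no such improvement. Our three results concern continuous PWA systems that pass the quadratic gain test and are quadratically reachable, with arbitrary $\mathcal L_2$ inputs.

1. A two-parameter family with 33 states is uniformly observable exactly when both parameters are irrational. Its observable members include systems that converge more slowly than any prescribed rate (Theorem 5.1).
2. A uniformly observable system with 27 states and rational coefficients converges no faster than $1/\log t$. It has no locally Lipschitz semialgebraic incremental Lyapunov function. Raising the degree or refining the partition in the method of [15] therefore cannot produce one (Theorem 5.2).
3. With 59 states and rational coefficients, uniform observability and incremental asymptotic stability are undecidable (Theorem 5.3).

The closest negative results known to us concern other classes. Stable polynomial vector fields may lack polynomial Lyapunov functions [3, 1]. Stability of discrete-time PWA systems is undecidable [6], and their observability is not determined by that of the subsystems [5]. We also borrow several ideas. Shrinking the registers of a computation to fit it into bounded time is used for hybrid automata in [7]. The reduction of stability under a weak Lyapunov function to the lossless motions of a convexified system appears in [4]. Irrational parameters serve to build counterexamples in [3, 10], and the matrix encoding of Post's problem goes back to [12]. Our contribution is to carry out a computation in the *difference* of two trajectories of a Lipschitz PWA system, while keeping dissipativity, global reachability and a fixed observation horizon.

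Section 2 gives the definitions. Section 3 constructs the systems, and Section 4 analyzes them. Section 5 derives the three results. Two auxiliary proofs are placed in the appendix.

### Notation

The Euclidean norm is $\|\cdot\|$, the maximum norm is $\|\cdot\|_\infty$, and $e_l$ are the standard basis vectors. The sum of the entries of a vector $\xi$ is called its *mass* and written $\langle\xi\rangle$. For $d\ge0$ we set
$$[r]_+=\max(r,0),\qquad \operatorname{sat}_d(r)=\max(-d,\min(r,d)),\qquad \operatorname{dz}_d(r)=r-\operatorname{sat}_d(r).$$
These functions, and $\max$, act componentwise on vectors. For two trajectories we write $\Delta x=x-\tilde x$, and similarly for other signals. The letter $C$ and the symbol $O(\cdot)$ refer to constants that depend only on the system and may change from line to line.

## 2 Incremental stability properties

### 2.1 Preliminaries

We consider systems
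$$\dot x=f(x)+Bu,\qquad y=h(x),\qquad x\in\mathbb R^n. \tag{1}$$
The maps $f$ and $h$ are continuous and vanish at the origin. They are affine on each cell $X_i$ of a finite polyhedral partition of $\mathbb R^n$, with linear parts $A_i$ and $C_i$. They are thus globally Lipschitz, and solutions exist and are unique for every $u\in\mathcal L_2$. No assumption on Zeno behavior is needed.

### 2.2 Dissipativity, observability and reachability

**Definition 2.1 (Quadratic storage).** System (1) has a quadratic storage function if there are $P\succ0$ and $\eta>0$ such that, for all $i$,
$$\begin{bmatrix}A_i^TP+PA_i+C_i^TC_i&PB\\ B^TP&-\eta^2I\end{bmatrix}\preceq0. \tag{2}$$

Following the segment from $\tilde x$ to $x$ shows that $(\Delta f,\Delta h)$ is a convex combination of the vectors $(A_i\Delta x,C_i\Delta x)$. Since the squared norm is convex, (2) gives
$$\frac{d}{dt}\,\Delta x^TP\Delta x\le\eta^2\|\Delta u\|^2-\|\Delta y\|^2. \tag{3}$$
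In particular, the incremental $\mathcal L_2$-gain is at most $\eta$.

**Definition 2.2 (Uniform observability).** System (1) is uniformly observable if there are $T_o>0$ and $\alpha_o\in\mathcal K_\infty$ such that any two trajectories with the same input satisfy
$$\int_0^{T_o}\|\Delta y\|^2\,dt\ge\alpha_o(\|\Delta x(0)\|).$$

**Definition 2.3 (Quadratic reachability).** System (1) is quadratically reachable if there are $T_r>0$ and a globally Lipschitz map $x\mapsto u_x$, from $\mathbb R^n$ to $\mathcal L_2[0,T_r]$, such that $u_x$ steers the origin to $x$ in time $T_r$.

These correspond to Definitions 5.1 and 5.2 of [15]. In the second, we require in addition that a single input be assigned to each target.

### 2.3 Incremental asymptotic stability

**Definition 2.4.** System (1) is incrementally asymptotically stable if there is $\beta\in\mathcal{KL}$ such that $\|\Delta x(t)\|\le\beta(\|\Delta x(0)\|,t)$ for any two trajectories with the same input. Its *decay function* is
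$$\omega(t)=\sup\{\|\Delta x(t)\|:\ \|\Delta x(0)\|\le1,\ u=\tilde u\in\mathcal L_2\}.$$

Every admissible $\beta$ satisfies $\beta(1,t)\ge\omega(t)$. The next lemma is the first part of [15, Theorem 5.9], specialized to quadratic storage.

**Lemma 2.5.** *If (1) has a quadratic storage function and is uniformly observable, then it is incrementally asymptotically stable, and*
$$\omega(t)\le C\,\alpha_o^{-1}\big(\|P\|/\lfloor t/T_o\rfloor\big)\qquad(t\ge T_o). \tag{4}$$

**Proof.** Let $u=\tilde u$ and $r=\|\Delta x(0)\|$. By (3), $\|\Delta x(t)\|\le C\|\Delta x(\tau)\|$ for $\tau\le t$, and $\sum_j\alpha_o(\|\Delta x(jT_o)\|)\le\|P\|r^2$. Taking the smallest of the first $\lfloor t/T_o\rfloor$ terms gives
$$\|\Delta x(t)\|\le C\min\big\{r,\ \alpha_o^{-1}\big(\|P\|r^2/\lfloor t/T_o\rfloor\big)\big\},$$
where the second entry is omitted for $t<T_o$. The right-hand side is dominated by a $\mathcal{KL}$ function. $\square$

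## 3 Construction of the piecewise-affine systems

In the systems below, two trajectories keep their distance only while they lie in certain narrow regions. There, their difference is forced to multiply a vector by matrices. It can return to its starting point without loss only if the product hits a target. A smaller difference fits into narrower regions, which allows it to form longer products and come closer to the target.

### 3.1 Programs

**Definition 3.1 (Program).** A program $\Pi$ consists of:

- a vector $\xi_0\in\mathbb R^m_+$ of mass one;
- entrywise nonnegative $m\times m$ matrices $M_0,\dots,M_{n_M}$ with no zero column, where $M_0=I/2$;
- cones $K_1,\dots,K_{n_K}$, each generated by finitely many vectors of $\mathbb R^m_+$ of mass one.

A word $\mathbf a=(a_1,\dots,a_N)$, $N\ge0$, produces the vectors $\xi_j=M_{a_j}\xi_{j-1}$. The program *halts* if $\xi_N\in K:=\bigcup_lK_l$ for some word. To each word we attach the numbers
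$$\rho(\mathbf a)=\frac{\min_{0\le j\le N}\langle\xi_j\rangle}{\sum_{j=0}^N\langle\xi_j\rangle},\qquad
\mu(\mathbf a)=\min_{\zeta\in K,\ \langle\zeta\rangle=1}\Big\|\frac{\xi_N}{\langle\xi_N\rangle}-\zeta\Big\|.$$

The number $\rho$ measures the relative size of the smallest step, and $\mu$ measures by how much the target is missed.

### 3.2 Lossless modes

Consider a directed graph with vertices $0,1,2$, $3_a$ ($0\le a\le n_M$) and $4_l$ ($1\le l\le n_K$). Each vertex $j$ carries a space $E_j$. This space is $\mathbb R$ for the vertices $0$ and $4_l$, and $\mathbb R^m$ for the others. Each edge $j\to j'$ carries a list of *transfers* $(\xi,\xi')\in E_j\times E_{j'}$.

| Edge | Transfers |
|---|---|
| $0\to1$ | $(1,\xi_0)$ |
| $1\to2$ | $(e,e)$ for each standard basis vector $e$ |
| $2\to3_a$ | $(e,M_ae)$ for each standard basis vector $e$ |
| $3_a\to1$ | $(e,e)$ for each standard basis vector $e$ |
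| $2\to4_l$ | $(\zeta,1)$ for each generator $\zeta$ of $K_l$ |
| $4_l\to0$ | $(1,1)$ |

Any two vertices are joined by at most one edge, counting both directions. Both vectors of a transfer are nonnegative and nonzero, and the first has mass one.

Let $Z=\mathbb R\oplus\bigoplus_jE_j$, whose dimension is
$$\ell=2+(n_M+3)m+n_K.$$
We write its elements as $z=(z_0,\varphi)$, and call $\varphi_j\in E_j$ the *content* of vertex $j$. Let $\iota_j$ be the inclusion of $E_j$ in the direct sum. We define modes, numbered $k=1,2,\dots$, each with a velocity $\nu_k$ and a subspace $N_k\subset Z$.

- Each transfer $(\xi,\xi')$ on an edge $j\to j'$ gives a mode with $\nu_k=\iota_{j'}\xi'-\iota_j\xi$ and $N_k=\mathbb R\oplus E_j\oplus E_{j'}$.
- The *refill* mode has $\nu_k=\iota_0(1)$ and $N_k=\mathbb R\oplus E_0$.
- The *rest* mode has $\nu_k=0$ and $N_k=\mathbb Rz^*$, where $z^*=(1,\lambda\iota_0(1))$.

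Here $\lambda=\kappa/100$, and $\kappa>0$ is a rational number with $\kappa\|\nu_k\|\le1/20$ for all $k$. Let $R_k$ be the orthogonal projector onto $N_k^\perp$, and set
$$J_k(z_0,\varphi)=\kappa\,(-\nu_k^T\varphi,\ z_0\nu_k).$$
The matrix $J_k$ is skew-symmetric, preserves $N_k$, and has norm at most $1/20$. Under $\dot z=J_kz$, the vector $\varphi$ moves along a straight line with velocity $\kappa z_0\nu_k$.

### 3.3 State space representation

The state is $x=(z,w)$, where $w=(c,v,s,b)\in\mathbb R^2\times\mathbb R^2\times\mathbb R\times\mathbb R^\ell$. Thus $n=2\ell+5$. The variable $s$ selects a mode, $c$ is a pair of clocks driven by $v$, and $b$ serves to steer $z$. Put
$$\Omega=\begin{bmatrix}-1&1\\-1&-1\end{bmatrix},\qquad g(c,v)=\Omega c+\max(v,-200).$$
The *width* of mode $k$ is
$$d_k(w)=\Big[\min\big\{\tfrac12-|s-k|,\ 1-\|b\|_\infty,\ 1-\|c\|_\infty,\ \chi_k(c,v)\big\}\Big]_+,$$
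where
$$\chi_k=\begin{cases}
g_1-1&\text{for the rest mode},\\
\min(g_2-1,\ c_1)&\text{for the modes of the edge }1\to2,\\
\min(g_2-1,\ -c_1)&\text{for the modes of the edges }3_a\to1,\\
g_2-1&\text{for all other modes}.
\end{cases}$$
At most one width is positive at any point, so $d:=\sum_kd_k\le1/2$.

Let $\Gamma\subset Z$ consist of the vectors $e_l$ and $e_l\pm e_{l'}$, $l<l'$. Then $\sum_{\gamma\in\Gamma}\gamma\gamma^T=(2\ell-1)I$. Define
$$F(z,w)=-7\ell\sum_{\gamma\in\Gamma}\gamma\operatorname{dz}_d(\gamma^Tz)+\sum_k(J_k-R_k)\operatorname{sat}_{d_k}(z).$$
The system $\Sigma_\Pi$ is
$$\begin{aligned}
\dot z&=F(z,w)+\operatorname{dz}_1(b),\qquad \dot c=g(c,v),\qquad (\dot v,\dot s,\dot b)=-(v,s,b)+u,\\
y&=\Big(w,\ \big(\operatorname{dz}_d(\gamma^Tz)\big)_{\gamma\in\Gamma},\ \sum_kR_k\operatorname{sat}_{d_k}(z)\Big).
\end{aligned} \tag{5}$$
All these maps are finite compositions of affine maps, maxima and minima, and they vanish at the origin. Hence $\Sigma_\Pi$ has the form (1). If $\Pi$ is rational, then $\Sigma_\Pi$ is rational and can be computed from $\Pi$.

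## 4 Incremental analysis of the construction

### 4.1 Quadratic storage and reachability

**Lemma 4.1.** *For every program, $\Sigma_\Pi$ has a quadratic storage function. Moreover, for all $z,\tilde z,w$,*
$$(z-\tilde z)^T\big(F(z,w)-F(\tilde z,w)\big)\le0. \tag{6}$$

**Proof.** Refine the partition so that, in the interior of each cell, each $|\gamma^Tz|-d$ has a constant nonzero sign and each $d_k$ is either positive or identically zero. Fix a cell, and denote variations in it by $\delta z,\delta w,\delta y$. Put
$$\Gamma'=\{\gamma:|\gamma^Tz|>d\},\qquad Q=\sum_{\gamma\in\Gamma'}(\gamma^T\delta z)^2.$$
Let $W=Q+\|R_k\delta z\|^2$ if $d_k>0$, and $W=Q$ if $d=0$. We claim that
$$\delta z^T\delta\dot z\le-W+C\sqrt W\,\|\delta w\|,\qquad \|\delta y\|^2\le C\big(W+\|\delta w\|^2\big). \tag{7}$$
The variation of $\operatorname{dz}_d(\gamma^Tz)$ is $\gamma^T\delta z+O(\|\delta w\|)$ for $\gamma\in\Gamma'$, and zero otherwise. The first term of $F$ therefore contributes $-7\ell Q+O(\sqrt Q\,\|\delta w\|)$ to $\delta z^T\delta\dot z$. There are three cases.

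*Zero width* - If $d=0$, then $Q=(2\ell-1)\|\delta z\|^2$ and all the saturations vanish. The term $\operatorname{dz}_1(b)$ contributes $O(\|\delta z\|\|\delta w\|)$, so (7) holds.

*No saturated coordinate* - Suppose $d=d_k>0$ and $\|z\|_\infty<d$. Then $\operatorname{dz}_1(b)=0$ and $\operatorname{sat}_d(z)=z$. The second term of $F$ contributes exactly $-\|R_k\delta z\|^2$, and the last output varies by $R_k\delta z$. So (7) holds.

*A saturated coordinate* - Suppose $d=d_k>0$ and $|e_l^Tz|>d$. Again $\operatorname{dz}_1(b)=0$. The set $\Gamma'$ contains $e_l$ and, for each $l'\ne l$, at least one of $e_{l'}\pm e_l$ up to sign. The inequality $r'^2\le2(r'\pm r)^2+2r^2$ then gives $\|\delta z\|^2\le2\ell Q$. The variation of $\operatorname{sat}_d(z)$ has norm at most $\|\delta z\|+C\|\delta w\|$, and $\|J_k-R_k\|\le2$. The second term of $F$ thus contributes at most $4\ell Q+C\sqrt Q\,\|\delta w\|$. Since $W\le3\ell Q$, (7) follows.

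*Conclusion* - The equations for $w$ give
$$\delta w^T\delta\dot w\le-\|\delta w\|^2+\|\delta c\|\|\delta v\|+\|\delta w\|\|\delta u\|\le-\tfrac14\|\delta w\|^2+\|\delta u\|^2.$$
By (7), $\delta z^T\delta\dot z\le-W/2+C\|\delta w\|^2$. Take $P=\operatorname{diag}(p_1I_\ell,\,p_2I_{\ell+5})$, choosing first $p_1$ and then $p_2$ large. Then
$$2\delta x^TP\delta\dot x+\|\delta y\|^2\le2p_2\|\delta u\|^2$$
on all cells, which is (2). Finally, (6) follows from (7) with $\delta w=0$ by integration along a segment. $\square$

**Lemma 4.2.** *For every program, $\Sigma_\Pi$ is quadratically reachable with $T_r=2\pi+1$.*

The proof is given in Appendix A.1.

### 4.2 Uniform observability

**Lemma 4.3.** *If $\Pi$ does not halt, then $\Sigma_\Pi$ is uniformly observable with $T_o=9$.*

**Proof.** Let $\mathcal E(r)$ be the infimum of $\int_0^9\|\Delta y\|^2dt$ over pairs of trajectories with a common input and $\|\Delta x(0)\|\ge r$. This function is nondecreasing. Since $d\le1/2$, we have $\|\Delta y\|\ge\|\Delta x\|-\sqrt\ell$. Gronwall's inequality gives $\|\Delta x(t)\|\ge\|\Delta x(0)\|/C$ on $[0,9]$. Hence $\mathcal E(r)\to\infty$ as $r\to\infty$. If $\mathcal E$ is positive on $(0,\infty)$, we may take
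$$\alpha_o(r)=\frac1{1+r}\int_0^r\mathcal E(r')\,dr'.$$

Suppose instead that $\mathcal E(r)=0$ for some $r>0$. We show that $\Pi$ halts. There are pairs of trajectories, indexed by a superscript $i$, such that $\Delta y^i\to0$ in $\mathcal L_2[0,9]$ while $\|\Delta x^i(0)\|$ is bounded and at least $r$.

*A lossless limit* - The variable $w$ obeys a Lipschitz equation of its own and is part of the output. Hence $\Delta w^i\to0$ uniformly. The functions $\Delta z^i$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, they converge uniformly to a function $\bar z$ with $\bar z(0)\ne0$.

Replacing $\tilde w$ by $w$ in (5) changes the right-hand sides by $O(\|\Delta w\|)=O(\|\Delta y\|)$. With the widths evaluated at $w$, the dead-zone outputs therefore give
$$\operatorname{sat}_d(z)-\operatorname{sat}_d(\tilde z)=\Delta z+O(\|\Delta y\|).$$
It follows that
$$\|\Delta z\|\le2\sqrt\ell\,d+C\|\Delta y\|. \tag{8}$$
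Using also the last output, we obtain
$$\|R_k\Delta z\|+\|\Delta\dot z-J_k\Delta z\|\le C\|\Delta y\|\qquad\text{when }d_k>0. \tag{9}$$
By (8) when $d=0$ and by (9) otherwise, $\frac d{dt}\|\Delta z^i\|^2$ tends to zero in $\mathcal L_1[0,9]$. So $\|\bar z\|$ is a constant $r_0>0$.

Put $\varepsilon=r_0/(4\sqrt\ell)$, and define the disjoint closed sets
$$G_k^i=\{t\in[0,9]:d_k(w^i(t))\ge\varepsilon\},\qquad G^i=\bigcup_kG^i_k.$$
By (8), the measure of $[0,9]\setminus G^i$ tends to zero. Along a further subsequence, the indicator function of $G_k^i$ converges weak-$*$ in $\mathcal L_\infty$ to some $\theta_k\ge0$. Passing to the limit in the integrated form of (9) gives, almost everywhere,
$$\sum_k\theta_k=1,\qquad \dot{\bar z}=\sum_k\theta_kJ_k\bar z,\qquad \theta_kR_k\bar z=0. \tag{10}$$
We say that mode $k$ is *used* on an interval if $\theta_k$ has positive integral there. An edge is used if one of its modes is.

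*The clocks cannot fall quickly* - On $G^i$ we have $\|c^i\|_\infty\le1$. For large $i$, every gap $(t,t')$ between points of $G^i$ has length at most $\pi/8$. Write $\max(v^i,-200)=-200(1,1)^T+p$, with $p\ge0$ componentwise. The values of $c^i$ at $t$ and $t'$ are bounded, so
$$\Big\|\int_t^{t'}e^{\Omega(t'-\tau)}p(\tau)\,d\tau\Big\|\le C.$$
The matrix $e^{\Omega\tau}$ is $e^{-\tau}$ times a rotation through the angle $\tau$. The integrand therefore makes an angle of at most $3\pi/8$ with $(1,1)^T$, and so $\int_t^{t'}\|p\|\,d\tau\le C$. Thus $c^i$ is uniformly bounded on the gaps as well. Consequently there is a constant $\Lambda>0$ such that
$$\dot c^i_1\ge-\Lambda,\qquad \dot c^i_2\ge-\Lambda\qquad\text{on the convex hull of }G^i. \tag{11}$$
This has two consequences.

(a) *On every interval of length 3, the rest mode is used, and so is some other mode.* If the rest mode were not used, then $\dot c_2^i\ge1$ on that interval outside a set of measure $o(1)$. By (11), $c_2^i$ would increase by at least $3-o(1)$ between two points of $G^i$. This contradicts $\|c^i\|_\infty\le1$ on $G^i$. If only the rest mode were used, the same argument would apply to $c_1^i$.

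(b) *If the edge $1\to2$ is used on an interval $I$, and an edge $3_a\to1$ on a later interval $I'$, then $\sup I'-\inf I\ge2\varepsilon/\Lambda$.* Indeed, for large $i$ we have $c_1^i\ge\varepsilon$ at a point of $I\cap G^i$, and $c_1^i\le-\varepsilon$ at a point of $I'\cap G^i$.

*One edge at a time* - By (a) and (10), there are $t_0\in[0,3]$ and $t_1\in[6,9]$ at which $\bar z\in\mathbb Rz^*$. Write $\bar z=(\bar z_0,\varphi)$. Changing its sign if necessary, we have $\bar z_0(t_0)\ge r_0/\sqrt2$. Since $\|\dot{\bar z}\|\le r_0/20$, the coordinate $\bar z_0$ is positive on $[0,9]$. Hence
$$\bar z(t_1)=\bar z(t_0),\qquad \dot\varphi=\kappa\bar z_0\sum_k\theta_k\nu_k,\qquad \bar z_0>0.$$

Call a vertex *occupied* when its content is nonzero. By (10) and continuity, $\bar z(t)\in\bigcup_kN_k$ for all $t$. So at most two vertices are occupied at any time. Call $t$ a *stop at $j$* if $j$ is the only occupied vertex and its content is nonnegative. Both $t_0$ and $t_1$ are stops at $0$.

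Let $t<t_1$ be a stop at $j$. Let $t'$ be the first time in $(t,t_1]$ at which $j$ is empty, or $t_1$ if there is none. By (10), the only modes that can be used on $[t,t']$ are those of the edges at $j$, together with rest and refill if $j=0$.

For a neighbor $j'$ of $j$, the mass $\langle\varphi_{j'}\rangle$ is then changed only by the modes of the edge joining $j$ and $j'$. They all move it strictly in the same direction. So if this edge is used, $j'$ is occupied at $t'$ and just before $t'$. As three vertices cannot be occupied together, at most one edge is used. This leaves two cases.

- No edge is used. Then $j=0$, the content $\varphi_0$ is nondecreasing, and $t'=t_1$.
- One edge is used, with other end $j'$. Then $j$ is empty at $t'$. This holds also when $t'=t_1$, since only one vertex is occupied at $t_1$. Incoming edges and refill increase the mass of $j$, so the edge is directed $j\to j'$.

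In the second case, let $(\xi^{(k)},\xi'^{(k)})$ be the transfers of the edge, and put $\tau_k=\kappa\int_t^{t'}\bar z_0\theta_k\,d\tau\ge0$. Then $t'$ is a stop at $j'$, and
$$\varphi_{j'}(t')=\sum_k\tau_k\xi'^{(k)},\qquad\text{with}\qquad \varphi_j(t)=\sum_k\tau_k\xi^{(k)}\quad\text{if }j\ne0. \tag{12}$$

*The program halts* - The first case cannot occur for $t=t_0$. By (a), refill would be used on $[3,6]$, and this would give $\varphi_0(t_1)>\varphi_0(t_0)$. The successive stops therefore follow a directed path $0\to1\to2\to\cdots$, which continues at least until it returns to $0$.

By (b), each circuit $1\to2\to3_a\to1$ takes time at least $2\varepsilon/\Lambda$. So the path takes an edge $2\to4_l$ after finitely many circuits. By (12), the content of vertex $2$ at that stop is a positive multiple of $\xi_N$, for the word read from the circuits. By (12) again, it is a nonnegative combination of the generators of $K_l$. Hence $\Pi$ halts. $\square$

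### 4.3 A lower bound on the decay function

**Lemma 4.4.** *For every program, every word $\mathbf a$ and every $t\ge0$, the decay function of $\Sigma_\Pi$ satisfies*
$$\omega(t)\ge\frac{\rho(\mathbf a)}{16}\big(1-4\mu(\mathbf a)\,t\big). \tag{13}$$

**Proof.** Write $\rho=\rho(\mathbf a)$, $\mu=\mu(\mathbf a)$ and $\varepsilon=\rho/8\le1/8$. We build a periodic motion with jumps, and then approximate it by true trajectories.

*Rescaling the word* - Let $H\ge0$ be the least integer with $2^{-H}\sum_j\langle\xi_j\rangle\le1$, and prefix $\mathbf a$ with $H$ zeros. This does not change the direction of the final vector. The masses $m_j$ of the vectors produced by the new word lie in $[\rho/2,1]$, and their sum is at most $3$.

*One period of $z$* - Start at $z^*$ and stay in the rest mode for a time $1/4$. Then follow the equations $\dot z=J_kz$ through these stages, applying the transfers of each edge one after another.

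1. Empty vertex $0$ into vertex $1$.
2. For each letter $a$ of the new word, move the whole content along $1\to2\to3_a\to1$.
3. Move the content to vertex $2$. By a jump, replace it with a nearest vector of $K$ of the same mass, and adjust $z_0>0$ to keep $\|z\|$ unchanged.
4. Move the content along $2\to4_l\to0$, where $K_l$ contains the new vector. Refill until $\varphi_0=\lambda$.

The motion ends at $z^*$, and $z\in N_k$ whenever mode $k$ is applied. Throughout,
$$\|\varphi\|\le2\lambda,\qquad z_0=\sqrt{1+\lambda^2-\|\varphi\|^2}\in[1/2,2].$$
On this range $z_0$ is a 1-Lipschitz function of $\varphi$, so the jump has norm at most $2\lambda\mu\le\mu$.

Removing a mass $\lambda m'$ from a vertex, or refilling it, takes a time between $m'/200$ and $m'/50$. The total mass moved is at most $\lambda(2+3\sum_jm_j)\le11\lambda$, so the four stages together last less than $1/4$. The passage $0\to1$ lasts at least $1/200$, and each passage $2\to3_a$ lasts at least $\rho/400$.

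Repeat this motion periodically, multiply it by $\varepsilon/2$, and call the result $\hat z$. Then $\varepsilon/2\le\|\hat z\|\le\varepsilon/\sqrt2$. On $[0,t]$ it has at most $4t$ jumps, each of norm at most $\varepsilon\mu/2$.

*One period of $w$* - Set $b=0$, and let $s$ be the number of the mode being applied. Let $c_2$ rise from $0$ with slope $2$ during the four stages, and return linearly to $0$ during rest. Define $c_1$ as follows.

- During rest, it rises from $\varepsilon$ to $\varepsilon+1/2$ with slope $2$.
- During $0\to1$, it falls linearly to $\varepsilon$.
- During each passage $2\to3_a$, it falls linearly from $\varepsilon$ to $-\varepsilon$.
- During each passage $3_a\to1$, it equals $-\varepsilon$, and it jumps up to $\varepsilon$ at the end.
- At all other times, it equals $\varepsilon$.

All slopes are at least $-100$, all jumps of $c$ are upward, and $\|c\|_\infty\le5/8$. Away from the breakpoints, put $v=\dot c-\Omega c$, whose entries are at least $-102$. Call the resulting periodic function $\hat w$.

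By inspection, $d_k(\hat w)\ge\varepsilon$ whenever mode $k$ is applied. Since $|\gamma^T\hat z|\le\varepsilon$ for all $\gamma\in\Gamma$ and $\hat z\in N_k$, we obtain
$$\dot{\hat z}=J_k\hat z=F(\hat z,\hat w)\qquad\text{almost everywhere}.$$

*True trajectories* - Convolve $c$ and $s$ with smooth probability densities whose supports shrink to $0$. This gives smooth functions $c^i,s^i$. Put $v^i=\dot c^i-\Omega c^i$. Because the jumps of $c$ are upward, the entries of $v^i$ are still at least $-102$. Hence $w^i=(c^i,v^i,s^i,0)$ solves the equations for $w$ in (5), with the input
$$u^i=(\dot v^i+v^i,\ \dot s^i+s^i,\ 0),$$
which we truncate after time $t$. Also, $w^i\to\hat w$ almost everywhere.

Let $z^i$ solve $\dot z^i=F(z^i,w^i)$ with $z^i(0)=\hat z(0)$. Both $(z^i,w^i)$ and $(0,w^i)$ are trajectories for the input $u^i$, and their initial distance is less than $1$. By (6),
$$\|z^i(t)-\hat z(t)\|\le4t\,\frac{\varepsilon\mu}2+\int_0^t\|F(\hat z,w^i)-F(\hat z,\hat w)\|\,d\tau.$$
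The map $F$ depends on $w$ only through the widths, which are bounded and continuous. The integral therefore tends to zero by dominated convergence. It follows that $\omega(t)\ge\frac\varepsilon2(1-4\mu t)$, which is (13). $\square$

### 4.4 A common criterion for observability and stability

**Theorem 4.5.** *For every program $\Pi$, the continuous PWA system $\Sigma_\Pi$ has a quadratic storage function, is quadratically reachable, and satisfies (13). The following statements are equivalent:*

1. *$\Pi$ does not halt;*
2. *$\Sigma_\Pi$ is uniformly observable;*
3. *$\Sigma_\Pi$ is incrementally asymptotically stable.*

**Proof.** The first assertions are Lemmas 4.1, 4.2 and 4.4. Lemma 4.3 gives $1\Rightarrow2$, and Lemma 2.5 gives $2\Rightarrow3$. If $\Pi$ halts, some word has $\mu=0$. Then (13) shows that $\omega$ does not tend to zero. Hence $3\Rightarrow1$. $\square$

## 5 Limits of the connection between incremental gain and incremental asymptotic stability

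### 5.1 Arbitrarily slow convergence

**Theorem 5.1.** *There is a family of continuous PWA systems with 33 states and a common partition, indexed by $(\vartheta_1,\vartheta_2)\in(0,1)^2$, with the following properties.*

1. *Every member has a quadratic storage function and is quadratically reachable.*
2. *A member is uniformly observable if and only if $\vartheta_1$ and $\vartheta_2$ are both irrational. The same holds for incremental asymptotic stability.*
3. *For every $\sigma:\mathbb R_+\to\mathbb R_+$ tending to zero, there are irrational $\vartheta_1,\vartheta_2$ such that $\omega(t)\ge\sigma(t)$ for all sufficiently large $t$.*

**Proof.** *The family* - Write $\zeta_q=(q,1-q)^T$, and take
$$\xi_0=\zeta_{1/2},\qquad M_1=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad M_2=\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad K_l=\mathbb R_+\zeta_{\vartheta_l}\quad(l=1,2).$$
Then $\ell=14$ and $n=33$, and we may take $\kappa=1/40$. The parameters enter only the matrices $J_k$, so the partition does not depend on them.

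By Euclid's algorithm, the products of $M_1$ and $M_2$ map $(1,1)^T$ to all pairs of coprime positive integers. The normalized final vectors of words are therefore exactly the $\zeta_q$ with $q\in\mathbb Q\cap(0,1)$. Statements 1 and 2 follow from Theorem 4.5.

For each such $q$, fix a word that produces $\zeta_q$, and let $\rho_q>0$ be its value of $\rho$. This number does not depend on the parameters. The word has $\mu\le\sqrt2\,|q-\vartheta_l|$ for $l=1,2$, so (13) gives
$$\omega(t)\ge\frac{\rho_q}{32}\qquad\text{whenever}\qquad\min_l|q-\vartheta_l|\le\frac1{12t}. \tag{14}$$

*Choice of the parameters* - We use nested intervals, as in the construction of Liouville numbers. The two parameters serve alternate time intervals.

Enumerate the rationals, and set $I_{-1}=I_0=[1/3,2/3]$ and $q_1=1/2$. Choose $t_1\ge1$ such that $\sigma\le\rho_{q_1}/32$ on $[t_1,\infty)$. For $j=1,2,\dots$, choose in this order:

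- a rational $q_{j+1}$ in the interior of $I_{j-1}$;
- a time $t_{j+1}\ge t_j+1$ such that $\sigma\le\rho_{q_{j+1}}/32$ on $[t_{j+1},\infty)$;
- a nondegenerate closed interval $I_j\subset I_{j-2}$ that lies within $1/(12t_{j+1})$ of $q_j$ and avoids the first $j$ rationals.

Take $\vartheta_1\in\bigcap_{j\text{ odd}}I_j$ and $\vartheta_2\in\bigcap_{j\text{ even}}I_j$. Both are irrational. For $t\in[t_j,t_{j+1}]$, inequality (14) gives $\omega(t)\ge\rho_{q_j}/32\ge\sigma(t)$. $\square$

**Remark.** These systems meet every hypothesis of the exponential part of [15, Theorem 5.9], except that $\alpha_o$ is of class $\mathcal K_\infty$ rather than quadratic. Real coefficients are unavoidable in statement 3. There are only countably many rational systems, and countably many functions tending to zero are all $o(\sigma)$ for a single $\sigma$ tending to zero.

### 5.2 A rational example without piecewise-polynomial Lyapunov functions

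Following [15, Theorem 2.11], an *incremental Lyapunov function* is a continuous function $V(x,\tilde x)$ such that
$$\alpha_1(\|\Delta x\|)\le V(x,\tilde x)\le\alpha_2(\|\Delta x\|)$$
and, along any two trajectories with the same $\mathcal L_2$ input,
$$V(x(t),\tilde x(t))-V(x(0),\tilde x(0))\le-\int_0^t\alpha_3(\|\Delta x\|)\,d\tau. \tag{15}$$
Here $\alpha_1,\alpha_2\in\mathcal K_\infty$, and we take the positive definite function $\alpha_3$ to be continuous.

**Theorem 5.2.** *There is a continuous PWA system with 27 states and rational coefficients that has a quadratic storage function, is quadratically reachable, is uniformly observable, and satisfies*
$$\omega(t)\ge\frac1{64\,(6+\log_2t)}\qquad(t\ge1).$$
*It is incrementally asymptotically stable, but has no locally Lipschitz semialgebraic incremental Lyapunov function. In particular, it has none that is continuous and piecewise polynomial on a finite semialgebraic partition of $\mathbb R^{2n}$.*

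**Proof.** Take $\xi_0=(1/2,1/2)^T$, $M_1=\operatorname{diag}(1,1/2)$ and $K_1=\mathbb R_+e_1$. Then $\ell=11$ and $n=27$. The second entry of $\xi_j$ never vanishes, so the program does not halt, and Theorem 4.5 applies.

The word consisting of $N$ ones has $\rho\ge1/(2N+2)$ and $\mu\le\sqrt2\cdot2^{-N}$. Taking $N=\lceil\log_2(12t)\rceil$ in (13) gives the stated bound.

By Proposition A.1, a locally Lipschitz semialgebraic incremental Lyapunov function would force a polynomial rate, so none exists. The last assertion follows because a continuous selection of finitely many polynomials is locally Lipschitz. $\square$

**Remark.** Comparing this bound with (4) shows that, for any horizon, every observability modulus of this system satisfies $\alpha_o(r)\le k_1e^{-k_2/r}$ near $0$, for some $k_1,k_2>0$. Uniform observability of a rational PWA system thus need not hold with any power of $r$.

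### 5.3 Undecidability

**Theorem 5.3.** *Consider quadratically reachable continuous PWA systems with 59 states and rational coefficients, given together with a rational solution $P\succ0$, $\eta$ of (2). No algorithm decides whether such a system is uniformly observable, or whether it is incrementally asymptotically stable.*

**Proof.** Post's correspondence problem asks, for given pairs of strings $(U_a,U'_a)$, whether
$$U_{a_0}U_{a_1}\cdots U_{a_N}=U'_{a_0}U'_{a_1}\cdots U'_{a_N}$$
for some nonempty sequence of indices. It is undecidable for five pairs [11], and we may use the alphabet $\{1,2\}$. Let $|U|$ be the length of a string, and let $\operatorname{val}(U)$ be its value in base 3. The value determines the string. Put
$$M_a=\begin{bmatrix}3^{|U_a|}&0&\operatorname{val}(U_a)\\0&3^{|U'_a|}&\operatorname{val}(U'_a)\\0&0&1\end{bmatrix},\qquad a=1,\dots,5.$$
Let $K_1$ be generated by $(1/2,1/2,0)^T$ and $(0,0,1)^T$. For each of the five choices of $a_0$, let $\xi_0$ be the vector $(\operatorname{val}(U_{a_0}),\operatorname{val}(U'_{a_0}),1)^T$, normalized to mass one.

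Multiplication by $M_a$ appends the pair $(U_a,U'_a)$, and $M_0$ does not change directions. The program therefore halts exactly when there is a solution beginning with $a_0$. Here $\ell=27$ and $n=59$. By the proof of Lemma 4.1, (2) has a solution with integers $p_1,p_2,\eta$, which can be found by enumeration. By Theorem 4.5, deciding either property for these five systems would decide Post's problem. $\square$

## 6 Concluding remarks

A finite incremental gain, uniform observability and uniform reachability imply incremental asymptotic stability. We have shown that they imply no convergence rate, even for continuous PWA systems of a fixed size with quadratic storage and quadratic reachability. We have also shown that no algorithm can supplement the quadratic gain test so as to decide incremental asymptotic stability of all such systems with rational coefficients.

Three questions remain open. First, the inputs in Lemma 4.4 are smooth on the interval considered, but their amplitudes are not uniformly bounded. We do not know whether an amplitude bound restores a rate under the same hypotheses. Second, we have not tried to minimize the number of states. Third, Theorem 5.2 gives logarithmic slowness with rational coefficients, but we have not determined how slow rational systems can be.

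## A Appendix

### A.1 Proof of Lemma 4.2

We prescribe $(v,s,b)$ as an $H^1$ function of time that starts at $0$ and is a Lipschitz function of the target, in the $H^1$ norm. The input $u=(\dot v,\dot s,\dot b)+(v,s,b)$ is then a Lipschitz function of the target in the $\mathcal L_2$ norm.

*Final interval* - On $[2\pi,2\pi+1]$, let $(v,s,b)$ move linearly from $0$ to its target value. Integrate the equations for $(z,c)$ backward from their target values. By Gronwall's inequality, the resulting values $(z',c')$ at time $2\pi$ are Lipschitz functions of the target.

It remains to reach $(z',c')$ at time $2\pi$, with $(v,s,b)$ vanishing at both ends of $[0,2\pi]$. Set $s=0$ on this interval. All widths then vanish, and
$$\dot z=-7\ell(2\ell-1)z+\operatorname{dz}_1(b),\qquad \dot c=\Omega c+\max(v,-200).$$

*Steering $c$* - Let $\psi\ge0$ be smooth, nonzero and supported in $(0,\pi/2)$. For $j=0,\dots,3$, put
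$$\psi_j(t)=\psi(t-j\pi/2),\qquad c^{(j)}=\int_0^{2\pi}e^{\Omega(2\pi-t)}e_1\,\psi_j(t)\,dt.$$
The integrand for $j=0$ stays in a quarter plane, so $c^{(0)}\ne0$. Since $c^{(j)}=e^{-\Omega j\pi/2}c^{(0)}$, the four vectors point along the two directions of two perpendicular axes. The nonnegative signal
$$v=e_1\sum_{j=0}^3\frac{[c'^Tc^{(j)}]_+}{\|c^{(j)}\|^2}\,\psi_j$$
therefore gives $c(2\pi)=c'$, and it is Lipschitz in $c'$.

*Steering $z$* - Fix a smooth function $b^\circ:[0,2\pi]\to[-1,1]$ that vanishes at both ends, equals $1$ on one interval, and equals $-1$ on another. Let $\psi_+,\psi_-\ge0$ be smooth and supported in these two intervals respectively, with
$$\int_0^{2\pi}e^{-7\ell(2\ell-1)(2\pi-t)}\psi_\pm(t)\,dt=1.$$
Set $b_l=b^\circ+[z'_l]_+\psi_+-[-z'_l]_+\psi_-$ for each coordinate $l$. Then $\operatorname{dz}_1(b_l)=b_l-b^\circ$, so $z(2\pi)=z'$. This choice is Lipschitz in $z'$. $\square$

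### A.2 Semialgebraic Lyapunov functions give polynomial rates

We use two standard facts [8]. Functions defined from semialgebraic data by first-order formulas are semialgebraic. A positive semialgebraic function on an interval $(0,r_1)$ is asymptotic at $0$ to a positive multiple of a rational power of its argument.

**Proposition A.1.** *If (1) has a locally Lipschitz semialgebraic incremental Lyapunov function, then $t^\epsilon\omega(t)\to0$ for some $\epsilon>0$.*

**Proof.** Let $DV(x,\tilde x,u)$ be the upper right directional derivative of $V$ along $(f(x)+Bu,\ f(\tilde x)+Bu)$. It is semialgebraic. Applying (15) to inputs that are constant near time $0$, and using the Lipschitz property of $V$, gives $DV\le-\alpha_3(\|\Delta x\|)$. For $r>0$, define the semialgebraic functions
$$\phi_1(r)=\inf\{-DV(x,\tilde x,u):V(x,\tilde x)=r,\ u\text{ arbitrary}\},\qquad \phi_2(r)=\sup\{\|\Delta x\|:V(x,\tilde x)\le r\}.$$
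The condition $V=r$ confines $\|\Delta x\|$ to $[\alpha_2^{-1}(r),\alpha_1^{-1}(r)]$. So $\phi_1$ has a positive lower bound on each compact subset of $(0,\infty)$, and $\phi_2(r)\le\alpha_1^{-1}(r)\to0$ as $r\to0$. Hence there are $k\ge2$ and $k_1,k_2>0$ such that
$$\phi_1(r)\ge k_1r^k,\qquad \phi_2(r)\le k_2r^{1/k}\qquad(0<r\le\alpha_2(1)).$$

Consider two trajectories with the same input and $\|\Delta x(0)\|\le1$. Along them, $V$ is locally absolutely continuous, at most $\alpha_2(1)$, and satisfies $\dot V=DV\le-k_1V^k$ almost everywhere. Thus $V\le(k_1(k-1)t)^{-1/(k-1)}$ at time $t$, and
$$\omega(t)\le k_2\big(k_1(k-1)t\big)^{-1/(k(k-1))}.\qquad\square$$
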